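# Sampling the Non-convex Bridge Posterior on Data from the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear regression with Gaussian errors and the Bridge prior $\exp(-\nu|\beta_j|^\alpha)$, for a fixed $\alpha\in(0,1]$. When $\alpha<1$ the posterior can have exponentially many modes, and finding the highest one is NP-hard. We show that it can nevertheless be sampled when the data are drawn from the model. An annealed Gibbs sampler on the latent stable scales reaches average total variation error $\varepsilon$ in $\exp\{C_\alpha(L+B^2L^{2/\alpha})\}$ univariate updates. Here $L$ is logarithmic in the dimensions, the norm of the design and $1/\varepsilon$. For every design, $B$ may be taken as the largest column norm, in units of the prior and noise scales. Bounded columns therefore give quasi-polynomial time, whatever their correlation and whatever the ratio $n/p$. For $\alpha<1$, ridge leverages of order $L^{1-2/\alpha}$ give polynomial time. Bounds of the same form hold for computing the posterior mean fit and Stein's unbiased risk estimate at the true $\nu$, and for sampling when $\nu$ has a finitely supported prior. The proof uses the self-decomposability of the Bridge prior in place of log-concavity.

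## 1 Introduction

Let $y\in\mathbb R^n$ be a response and $X\in\mathbb R^{n\times p}$ a design with columns $x_1,\dots,x_p$. The Bayesian Bridge model is
$$
y\mid\beta\sim\mathcal N(X\beta,\sigma^2I),\qquad \beta_j\ \text{i.i.d. with density}\ \propto\exp(-\nu|\beta_j|^\alpha).\tag{1}
$$
Its posterior mode is the $\ell_\alpha$ penalized least squares estimate. For $\alpha\ge1$ the posterior is log-concave. For $\alpha<1$, computing the mode is NP-hard (Chen et al., 2014). Three lines of work bear on computing the posterior in this range.

1. **Markov chains.** Polson et al. (2014) construct Gibbs samplers from mixture representations of the prior. They give no bound on the number of iterations in terms of $n$ and $p$.

2. **Monte Carlo from the prior.** Loría and Bhadra (2022) write the posterior mean and Stein's unbiased risk estimate (SURE) as averages over latent stable scales, which they draw from the prior and reweight. Their variance bounds contain the factor $\exp(\|y\|^2/\sigma^2)$, so they do not give a guarantee for a feasible number of draws in high dimensions.

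3. **Provable samplers for spike-and-slab priors.** Montanari and Wu (2024) obtain polynomial time under a spectral condition, which they verify for random designs with $n/p$ above a constant. Kumar et al. (2025) allow $n\ll p$ for very sparse signals drawn from the model and designs with the restricted isometry property; see also Kumar et al. (2026). Some restriction is expected for these priors. Even for Gaussian designs and data from the model, there is a regime in which Bayes estimation is believed to be hard (Krzakala et al., 2012).

We ask whether the multimodality of the Bridge posterior is a real obstacle on data that the model itself produces. Our contributions, all for such data and for fixed $\alpha\in(0,1]$, are:

1. A bound on the time the collapsed Gibbs sampler needs to forget its fitted values (Theorem 1). It requires no sparsity, no restricted eigenvalue condition and no bound on the operator norm of $X$.
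2. A sampler with a total variation guarantee that needs no warm start (Theorem 2). It runs in quasi-polynomial time for every design with bounded rescaled columns. For $\alpha<1$, it runs in polynomial time when the ridge leverages are polylogarithmically small.
3. Corresponding guarantees for SURE at the true $\nu$, and for a fully Bayesian treatment of $\nu$ on a finite grid (Corollaries 1 and 2).

We do not obtain polynomial time for all designs, and we claim nothing for a worst-case $y$.

Several tools are borrowed. The use of Lévy processes to describe shrinkage priors goes back to Polson and Scott (2012). Lemma 1 follows from Bosch and Simon (2016) and Bondesson (1992). Lemma 2 is a form of Stein's identity for infinitely divisible laws (Averkamp and Houdré, 2006; Arras and Houdré, 2019). The analysis of the annealing follows Neal (2001) in spirit, together with the planting argument of El Alaoui et al. (2022) and the use of average-case mixing by Huang et al. (2025). The main step is Lemma 4 and its use in Theorem 1.

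Section 2 describes the prior and the condition on the design. Section 3 studies the Gibbs sampler, and Section 4 gives the algorithm and its consequences. Section 5 concludes. All proofs are in Appendix A.

## 2 A Lévy Framework for Bridge Regression

Fix $\alpha\in(0,1]$. Replacing $(X,y,\beta)$ by $(\nu^{-1/\alpha}X/\sigma,\ y/\sigma,\ \nu^{1/\alpha}\beta)$, we assume $\nu=\sigma=1$. All conditions on $X\ne0$ refer to this rescaled design. Let $\pi(t)\propto e^{-|t|^\alpha}$ be the prior density and $v$ its variance. The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change from line to line. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

Let $f_{\alpha/2}$ be the positive stable density with Laplace transform $e^{-s^{\alpha/2}}$. As in West (1987) and Loría and Bhadra (2022), the prior is a normal mixture:
$$
\beta_j\mid\lambda_j\sim\mathcal N(0,\lambda_j),\qquad \lambda_j=\frac1{2\tau_j},\qquad \tau_j\ \text{i.i.d. with density}\ \propto t^{-1/2}f_{\alpha/2}(t).
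$$
Given $\lambda$, the response is $\mathcal N(0,\Sigma_\lambda)$ with $\Sigma_\lambda=I+X\operatorname{diag}(\lambda)X^T$. Given $(\lambda,y)$, the vector $\beta$ is Gaussian. It is therefore enough to sample $\lambda$.

**Lemma 1.** *There is a smooth, strictly decreasing, log-convex function $k:(0,\infty)\to(0,1]$, with $k(a)\le Ce^{-a^\alpha/4}$, such that*
$$
\int e^{ist}\pi(t)\,dt=\exp\Big\{2\int_0^\infty(\cos sa-1)\frac{k(a)}a\,da\Big\}.\tag{2}
$$

The proof is in Appendix A.1. A law of the form (2) with $k$ decreasing is called self-decomposable. The representation expresses posterior means through shifts of the marginal density. For $R>0$, put $k_R=(k-k(R))_+$.

**Lemma 2.** *Let $y=\xi x+w$, where $x\in\mathbb R^n$ is fixed, $\xi\sim\pi$, and $w$ is an independent non-degenerate Gaussian vector. If $q$ is the density of $y$, then*
$$
\mathbb E\Big(\mathbb E[\xi\mid y]-\int_0^Rk_R(a)\,\frac{q(y-ax)-q(y+ax)}{q(y)}\,da\Big)^2\le C\sqrt{k(R)}.
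$$

The proof is in Appendix A.2. We next measure the size of a column against the noise together with a random half of the columns. Given $B>0$, call $S\subset\{1,\dots,p\}$ *good* if
$$
\max_{1\le j\le p}\ x_j^T(I+X_SX_S^T)^{-1}x_j\le B^2 .
$$
We say that $X$ satisfies **Condition $(B,\eta)$** if a uniformly random subset is good with probability at least $1-\eta$.

**Lemma 3.**

1. *Every design satisfies the condition with $B=\max_j\|x_j\|$ and $\eta=0$.*
2. *Every design satisfies it with $B^2=4h$ and $\eta=ne^{-1/(16h)}$, where $h=\max_jx_j^T(I+XX^T)^{-1}x_j$ is the largest ridge leverage.*
3. *Let $X_0$ have i.i.d. $\mathcal N(0,\Gamma)$ rows, with $\Gamma_{jj}=1$, $\Gamma\succeq\kappa I$ for some $\kappa>0$, and $p\ge10n$. With probability at least $1-p^{-1}-2e^{-p/400}$, every positive multiple of $X_0$ satisfies the condition with $B^2=25(2n+6\log p)/(\kappa p)$ and $\eta=e^{-p/400}$.*

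The proof is in Appendix A.3. For a target accuracy $\varepsilon\in(0,1/2]$, define
$$
L=\log\frac{2np\,(1+B+\|X\|_F)}{\varepsilon},\qquad A=L+B^2L^{2/\alpha}.
$$

## 3 Decorrelation of the Collapsed Gibbs Sampler

Let $\bar\lambda$ be the prior median of $\lambda_j$, so that $S(\lambda)=\{j:\lambda_j\ge\bar\lambda\}$ is a uniformly random subset. Let $G$ be the event that $S(\lambda)$ is good.

In this section we condition the prior on $G$. This changes the model by at most $\eta$ in total variation, and not at all in part 1 of Lemma 3. We also allow any noise variance $s\ge1$, so that $\Sigma_\lambda=sI+X\operatorname{diag}(\lambda)X^T$. On $G$,
$$
x_j^T\Sigma_\lambda^{-1}x_j\le b^2:=B^2/\min(1,\bar\lambda)\qquad\text{for all }j.\tag{3}
$$
Write $m(y\mid\lambda)$ and $m(y)$ for the conditional and marginal densities of $y$. Expectations are over the joint law of all variables, including $y$.

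On functions of $(\lambda,y)$ define
$$
\Pi_i=\mathbb E[\,\cdot\mid\lambda_{-i},y],\qquad \Pi=\mathbb E[\,\cdot\mid y],\qquad \mathcal L=I-\frac1p\sum_{i=1}^p\Pi_i,\qquad P_T=(I+T\mathcal L)^{-1}.
$$
Then $I-\mathcal L$ is one random-scan Gibbs update of $\lambda$ given $y$. The reversible kernel $P_T$ performs a geometric number of such updates, with mean $T$. The Dirichlet form is $\mathcal E(f,g)=\mathbb E[f\mathcal Lg]$, and $\mathcal E(f)=\mathcal E(f,f)$.

Let $u=\Sigma_\lambda^{-1}y$, so that the conditional fit is $\mathbb E[X\beta\mid\lambda,y]=y-su$.

**Theorem 1.** *There is $C=C_\alpha$ with the following property. If $X$ satisfies Condition $(B,\eta)$ with $\eta\le e^{-CA}$, then for all $T\ge e^{CA}$ and $s\ge1$,*
$$
\mathbb E\|P_Tu-\Pi u\|^2\le\varepsilon .
$$

The idea is as follows. Suppose that the chain is trapped in one of several wells. Knowing the well then gives extra information about the noise, and extra information about a shift of $y$ by $ax_j$. By Lemma 2 and the linearity of the model, the first gain and the second, integrated against $-k'(|a|)$ and summed over $j$, must add up to zero. Since $-k'>0$, both vanish.

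To make this quantitative, we need a notion of information that only sees what survives $T$ updates. Fix $j$, and put
$$
\psi=x_j^Tu,\qquad r_a=\frac{m(y-ax_j\mid\lambda)}{m(y\mid\lambda)}=\exp\Big(a\psi-\frac{a^2}2x_j^T\Sigma_\lambda^{-1}x_j\Big),
$$
$$
H_T(a)=\sup_{f\ge0,\ f\in L^2}\Big\{\mathbb E[r_a\log f^2]+1-\mathbb Ef^2-T\mathcal E(f)\Big\},\qquad H_\infty(a)=\mathbb E[r_a\log\Pi r_a].\tag{4}
$$
This is the Donsker–Varadhan type variational formula for a Kullback–Leibler divergence, with a penalty on test functions that the chain changes quickly.

**Lemma 4.** *We have $0\le H_\infty(a)\le H_T(a)\le a^2b^2/2$ and $H_\infty'(a)=\mathbb E[r_a\Pi\psi]$. The function $H_T$ is locally Lipschitz. For every $M>0$ and almost every $a$,*
$$
\big|H_T'(a)-\mathbb E[r_aP_{T/2}\psi]\big|\le2M\{H_{T/2}(a)-H_T(a)\}+CTb\exp\Big(\frac{a^2b^2}2-\frac{M^2}{128b^2}\Big).
$$

Thus the error in the heuristic is controlled by the information lost between times $T/2$ and $T$. This forces the remaining information to decay by a fixed factor each time $T$ doubles. Lemma 4 is proved in Appendix A.4, and Theorem 1 in Appendix A.5.

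## 4 Posterior Sampling and SURE

Theorem 1 concerns one observable of a chain started in equilibrium. That is enough to sample the whole posterior from scratch, because a small change in the noise level tilts the posterior, to first order, by a linear function of $u$.

Choose $\delta,T>0$ and integers $K,N$. Put $s_t=1+t\delta$, and let $m_t(\cdot\mid\lambda)$ be the Gaussian marginal likelihood at noise variance $s_t$.

1. Set $y_0=y$ and $y_{t+1}=y_t+\sqrt\delta\,\xi_t$ for $0\le t<K$, with independent $\xi_t\sim\mathcal N(0,I)$.
2. Draw $\lambda^K$ from the prior conditioned on $G$.
3. For $t=K-1,\dots,0$, make up to $N$ independent proposals from $P_T(\lambda^{t+1},\cdot)$, using data $y_{t+1}$ and variance $s_{t+1}$. Accept a proposal $\lambda$ with probability $\min\{1,w_t(\lambda)/e\}$, where
$$
w_t(\lambda)=\frac{m_t(y_t\mid\lambda)}{m_{t+1}(y_{t+1}\mid\lambda)}.
$$
Let $\lambda^t$ be the first accepted proposal, or $\lambda^{t+1}$ if there is none.
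4. Return $\lambda^0$ and a draw of $\beta$ from its Gaussian law given $(\lambda^0,y)$.

**Theorem 2.** *There is $C=C_\alpha$ with the following property. Suppose that $X$ satisfies Condition $(B,\eta)$ with $\eta\le e^{-CA}$. Then $\delta,K,N,T$ can be chosen so that the expected number of Gibbs updates is at most $e^{CA}$ for every input, and the law $Q_y$ of the output satisfies*
$$
\mathbb E\,d_{\rm TV}\big(Q_y,\ \mathrm{Law}(\lambda,\beta\mid y)\big)\le\varepsilon .
$$
*Here $y$ is drawn from model (1), and the posterior is that of model (1), without conditioning on $G$.*

The proof is in Appendix A.6. A fixed signal $a\in\mathbb R^p$ may also be added to the coefficients. By subadditivity of $|t|^\alpha$, this multiplies the density of $y$, and hence the error bound, by at most $\exp(\sum_j|a_j|^\alpha)$.

Let $\tilde y=\mathbb E[X\beta\mid y]$. Loría and Bhadra (2022) show that, up to an additive constant,
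$$
\mathrm{SURE}=\|y-\tilde y\|^2+2\operatorname{tr}\operatorname{Var}(X\beta\mid y).
$$
With $\bar u=\mathbb E[u\mid y]$, the law of total variance gives
$$
\tilde y=y-\bar u,\qquad \mathrm{SURE}=2n+2\,\mathbb E\big[\|u\|^2-\operatorname{tr}\Sigma_\lambda^{-1}\mid y\big]-\|\bar u\|^2.\tag{5}
$$

**Corollary 1.** *Under the assumptions of Theorem 2, with a larger $C$, both $\tilde y$ and $\mathrm{SURE}$ can be computed to absolute error $\varepsilon$ using at most $e^{CA}$ expected updates. The success probability, over the data and the algorithm, is at least $1-\varepsilon$.*

The proof is in Appendix A.7.

### 4.1 Unknown $\nu$

Theorem 2 gives no guarantee when the sampler is run at a value of $\nu$ that did not generate the data. It therefore does not compute the whole SURE curve. The posterior of $\nu$ is still accessible. The reason is that a predictive density built at a wrong value may underestimate the marginal likelihood, but it cannot systematically beat the true marginal density.

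**Corollary 2.** *Let $\sigma$ be known, and let $\nu$ have any prior on a finite set $\mathcal V$. Suppose that each rescaled design $X_\nu$ satisfies Condition $(B,\eta)$ with $\eta\le e^{-CA}$, where $L$ is computed with $\max_\nu\|X_\nu\|_F$ and $C=C_\alpha$ is large enough. For data from this hierarchical model, the posterior of $(\nu,\beta)$ can be sampled to average total variation error $\varepsilon$ using at most $|\mathcal V|e^{CA}$ expected updates.*

The proof, in Appendix A.8, evaluates likelihoods from denoisers, as is done for diffusion models (Song et al., 2021).

### 4.2 Computational Time Complexity

Let $\Sigma_{-j}=\Sigma_\lambda-\lambda_jx_jx_j^T$, $q=x_j^T\Sigma_{-j}^{-1}x_j$ and $d=x_j^T\Sigma_{-j}^{-1}y$. An update draws $\lambda_j$ from its prior density multiplied by
$$
(1+q\lambda_j)^{-1/2}\exp\Big\{\frac{d^2\lambda_j}{2(1+q\lambda_j)}\Big\},
$$
restricted to $\lambda_j\ge\bar\lambda$ if $G$ requires it. We count a univariate draw as one operation. The linear algebra for an update, including the test of $G$, costs $O(n^2p+n^3)$. Lemma 3 then gives the following running times, where "polynomial" means $e^{O(L)}$.

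* **Every design.** The time is $\exp\{C(L+\max_j\|x_j\|^2L^{2/\alpha})\}$. Suppose the columns have equal norms and the overall signal-to-noise ratio $\mathbb E\|X\beta\|^2/n$ is bounded. Then $\|x_j\|^2=O(n/p)$. For arbitrary correlations, the time is quasi-polynomial when $n/p$ is bounded, and polynomial when $p\gtrsim nL^{2/\alpha-1}$.

* **Small leverage.** Let $\alpha<1$ and $h\le\gamma L^{1-2/\alpha}$ for any fixed $\gamma$. Once $L$ exceeds a constant depending on $(\alpha,\gamma)$, the requirement on $\eta$ holds and the time is $e^{C(1+\gamma)L}$. Column norms enter only through $L$.

* **Correlated Gaussian designs with $p\ge10n$.** On the event in Lemma 3, the time is $\exp\{CL+C(n+\log p)L^{2/\alpha}/(\kappa p)\}$, provided this exponent is at most $p/400$. The signal-to-noise ratio enters only through $L$.

## 5 Conclusion

For data from the model and designs satisfying Condition $(B,\eta)$ with bounded $B$ and small $\eta$, the non-convex Bridge posterior can be sampled in quasi-polynomial time. The relevant property is that the function $k$ in the Lévy density $k(|a|)/|a|$ of the prior is decreasing. We have not optimized the constants, and we do not claim that the proved schedule is practical.

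Three questions remain open here. The first is whether bounded columns already allow polynomial time. The second is whether the dependence on $B$ can be removed. The third is whether SURE can be computed efficiently at values of $\nu$ other than the true one.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

A density $f$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $x>0$, the product $f(xz)f(x/z)$ is a completely monotone function of $z+1/z$. Bosch and Simon (2016) prove that the positive stable density of index $\gamma$ is HCM if and only if $\gamma\le1/2$. By the definition, the property is preserved by rescaling or inverting the argument, and by multiplying by a power. Hence $\lambda_j$ has an HCM density.

Every HCM law is a generalized gamma convolution (Bondesson, 1992, Theorem 5.1.2). Since the support of $\lambda_j$ reaches $0$, this means that
$$
\mathbb Ee^{-s\lambda_j}=\exp\Big\{-\int\log(1+s/t)\,U(dt)\Big\}
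$$
for a nonzero measure $U$ on $(0,\infty)$. The characteristic function of $\pi$ is $\mathbb Ee^{-s^2\lambda_j/2}$, and
$$
\log\Big(1+\frac{s^2}{2t}\Big)=2\int_0^\infty(1-\cos sa)\frac{e^{-a\sqrt{2t}}}a\,da .
$$
So (2) holds with $k(a)=\int e^{-a\sqrt{2t}}\,U(dt)$.

If $U$ had mass greater than $1$, the characteristic function would be $O(|s|^{-2-c})$ and $\pi$ would be continuously differentiable. This is false at $0$. Thus $k\le1$. As a mixture of decreasing exponentials, $k$ is smooth, strictly decreasing and log-convex.

For a locally bounded submultiplicative function, an infinitely divisible law has a finite moment exactly when its Lévy measure on $\{|a|>1\}$ does (Sato, 1999, Theorem 25.3). Applied to $e^{|a|^\alpha/2}$, this gives $\int_1^\infty e^{a^\alpha/2}k(a)a^{-1}da<\infty$. For $a\ge2$, restricting the integral to $[a/2,a]$ gives $k(a)\le Ce^{-a^\alpha/4}$. For $a<2$, use $k\le1$. ∎

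### A.2 Proof of Lemma 2

Write $\xi=\xi_1+\xi_2$, where the summands are independent and have the form (2) with $k_R$ and $\min(k,k(R))$ in place of $k$. Differentiating the characteristic function of $\xi_1$ gives
$$
\mathbb E[\xi_1e^{is\xi_1}]=\mathbb E[e^{is\xi_1}]\int_0^Rk_R(a)(e^{isa}-e^{-isa})\,da .
$$
Hence the integrable functions $q(y)\mathbb E[\xi_1\mid y]$ and $\int_0^Rk_R(a)\{q(y-ax)-q(y+ax)\}\,da$ have the same Fourier transform. The difference in the lemma is therefore $\mathbb E[\xi_2\mid y]$. Its second moment is at most
$$
\mathbb E\xi_2^2=2\int_0^\infty a\min\{k(a),k(R)\}\,da\le2\sqrt{k(R)}\int_0^\infty a\sqrt{k(a)}\,da\le C\sqrt{k(R)}.\qquad∎
$$

### A.3 Proof of Lemma 3

Part 1 follows from $I+X_SX_S^T\succeq I$.

For part 2 we use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $h$, whose mean has smallest eigenvalue $\mu$. The sum has smallest eigenvalue below $\mu/2$ with probability at most $ne^{-\mu/(8h)}$.

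Conjugate $I+X_SX_S^T$ by $(I+XX^T)^{-1/2}$, and split the deterministic term into pieces of norm at most $h$. The mean is at least $I/2$. So $I+X_SX_S^T\succeq(I+XX^T)/4$, except with probability $ne^{-1/(16h)}$.

For part 3, Hoeffding's inequality gives $|S|\ge2p/5$, except with probability $e^{-p/50}$. Given $S$, the matrix $X_{0,S}X_{0,S}^T$ has the law of $Z\Gamma_{SS}Z^T\succeq\kappa ZZ^T$, where $Z$ is a standard Gaussian $n\times|S|$ matrix. The smallest singular value of $Z$ is at least $\sqrt{|S|}-\sqrt n-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001).

Taking $t=\sqrt p/10$ gives $X_{0,S}X_{0,S}^T\succeq(\kappa p/25)I$, except with joint probability $2e^{-p/200}$. By Markov's inequality, the failure probability given $X_0$ is at most $e^{-p/400}$, except with probability $2e^{-p/400}$. Finally, $\mathbb P(\chi_n^2>2n+3t)\le e^{-t}$ shows that all columns of $X_0$ have squared norm at most $2n+6\log p$, except with probability $1/p$. The resulting bound on $x_j^T(X_SX_S^T)^{-1}x_j$ is invariant under scaling. ∎

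### A.4 Proof of Lemma 4

Given $\lambda$, the variable $\psi$ is centered Gaussian with variance at most $b^2$, by (3). Hence
$$
\mathbb Ee^{t\psi}\le e^{t^2b^2/2},\qquad \|r_a\|_q\le e^{(q-1)a^2b^2/2},\qquad \mathbb E[r_aF]=\mathbb EF(\lambda,y+ax_j).\tag{6}
$$

**Bounds.** The inequality $r\log f^2-f^2\le r\log r-r$ gives $H_T(a)\le\mathbb E[r_a\log r_a]\le a^2b^2/2$. The choice $f^2=\Pi r_a$ has $\mathcal E(f)=0$, so $H_T\ge H_\infty\ge0$. Moreover $\Pi r_a=m(y-ax_j)/m(y)$ and $\Pi\psi=-x_j^T\nabla\log m$. Therefore
$$
H_\infty(a)=\mathbb E[\log m(y)-\log m(y+ax_j)]=\int_0^a\mathbb E[r_t\Pi\psi]\,dt .
$$

**The maximizer.** The functional in (4) is concave. Since $r_a\log f^2\le2r_a(f-1)$, it is coercive on $L^2$, and it is upper semicontinuous by Fatou's lemma. So it has a maximizer $f$, which is positive almost surely. Perturbing $f$ to $f(1+t\phi)$ gives
$$
\mathbb E[r_a\phi]=\mathbb E[f^2\phi]+T\mathcal E(f,f\phi)\tag{7}
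$$
for bounded $\phi$.

Take $\phi=\min(f^2,z)$ for a constant $z$. Then $f\phi$ is an increasing function of $f$, so $\mathcal E(f,f\phi)\ge0$ and $\|\phi\|_2^2\le\mathbb E[r_a\phi]$. Letting $z\to\infty$ gives
$$
\|f\|_4^2\le\|r_a\|_2\le e^{a^2b^2/2}.\tag{8}
$$
In particular, (7) extends to all $\phi\in L^2$.

Let $i$ be uniform on $\{1,\dots,p\}$, and let $\lambda'$ be obtained from $\lambda$ by resampling coordinate $i$ given $(\lambda_{-i},y)$. For the rest of this proof, a prime on a random variable denotes evaluation at $(\lambda',y)$. Then $\mathcal E(f,g)=\frac12\mathbb E[(f-f')(g-g')]$.

Put $g=P_{T/2}\psi$. The product rule for differences gives
$$
\mathcal E(f,fg)=\tfrac12\mathcal E(f^2,g)+\tfrac14\mathbb E[(f-f')^2(g+g')].
$$
Since $g+\frac T2\mathcal Lg=\psi$, equation (7) with $\phi=g$ becomes
$$
\mathbb E[r_ag]=\mathbb E[f^2\psi]+\tfrac T4\mathbb E[(f-f')^2(g+g')].\tag{9}
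$$

**Translation.** For $|t|\le1$, use $f_t(\lambda,y)=f(\lambda,y-tx_j)$ as a test function for $H_T(a+t)$. By (6), $\mathbb E[r_{a+t}\log f_t^2]=\mathbb E[r_a\log f^2]$. Changing variables in the joint densities of $(\lambda,y)$ and of $(\lambda,\lambda_i',y)$ gives
$$
\mathbb Ef_t^2=\mathbb E[f^2r_{-t}],\qquad \mathcal E(f_t)=\tfrac12\mathbb E\Big[(f-f')^2\,\frac{r_{-t}\,r_{-t}'}{\Pi_ir_{-t}}\Big].
$$
The second $t$-derivatives of both weights are bounded in $L^2$. Indeed, $\psi$ has all exponential moments and $1/\Pi_ir_{-t}\le\Pi_i(1/r_{-t})$. With (8), we obtain
$$
H_T(a+t)\ge H_T(a)+t\,d(a)-O(t^2),\qquad d(a)=\mathbb E[f^2\psi]+\tfrac T2\mathbb E[(f-f')^2(\psi+\psi'-\Pi_i\psi)].
$$
Both $d(a)$ and the implied constant are bounded for $a$ in compact sets. So $H_T$ is locally Lipschitz, and its derivative equals $d(a)$ wherever it exists. By (9),
$$
H_T'(a)-\mathbb E[r_ag]=\tfrac T2\mathbb E[(f-f')^2\zeta],\qquad \zeta=\psi+\psi'-\Pi_i\psi-\tfrac12(g+g').\tag{10}
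$$

**The remainder.** Jensen's inequality and (6) give $\mathbb Ee^{t\zeta}\le e^{8t^2b^2}$. Hence $\|\zeta\mathbf 1\{|\zeta|>M\}\|_2\le Cb\,e^{-M^2/(128b^2)}$. Splitting (10) at $|\zeta|=M$ and using (8) bounds its absolute value by
$$
MT\mathcal E(f)+CTb\exp\{a^2b^2/2-M^2/(128b^2)\}.
$$
Finally, using $f$ as a test function for $H_{T/2}(a)$ gives $T\mathcal E(f)\le2\{H_{T/2}(a)-H_T(a)\}$. ∎

### A.5 Proof of Theorem 1

Let $\ell$ be a large constant multiple of $L$, fixed at the end, and put $A_\ell=\ell+b^2\ell^{2/\alpha}$. Define $R<R'$ by $k(R)=e^{-\ell}$ and $k(R')=e^{-2\ell}$. By Lemma 1, $1\le R<R'\le C\ell^{1/\alpha}$. Log-convexity gives $-k'/k\ge\ell/R'$ on $(0,R]$, so
$$
k_R\le-Dk'\quad\text{on }(0,R],\qquad D=C\ell^{1/\alpha-1}.\tag{11}
$$

Restore the index $j$ on $\psi_j$, $r_{j,a}$ and $H_{j,T}$. Define
$$
e=(P_{T/2}-\Pi)u,\qquad e_j=x_j^Te,\qquad \Psi(T)=\mathbb E[u^Te],
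$$
$$
W(T)=\sum_j\int_{-R}^R\{-k'(|a|)\}\,\{H_{j,T}(a)-H_{j,\infty}(a)\}\,da .
$$
By the spectral theorem, $\Psi$ is non-increasing and $\Psi(T)\ge\mathbb E\|e\|^2$. Since $\int_0^\infty a^2\{-k'(a)\}\,da=v$, Lemma 4 gives $0\le W(T)\le pb^2v$.

**Step 1: the linear constraint.** We have $\mathbb E[e\mid y]=0$ and $\mathbb E[X\beta\mid\lambda,y]=y-su$. Therefore
$$
\sum_j\mathbb E[\beta_je_j]=-s\Psi(T)\le-\Psi(T).\tag{12}
$$

**Step 2: replacing $\beta_j$ by shifts.** Let $\gamma_j=\int_0^Rk_R(a)(r_{j,a}-r_{j,-a})\,da$. Conditioning on $G$ at most doubles the moments of $\beta_j$. So (6) gives $\|\beta_j-\gamma_j\|_4\le e^{C_1A_\ell}$.

We split $e_j$ into $e_j-\Pi_je_j$ and $\Pi_je_j$. We have $\|e_j\|_2\le b$, and
$$
\|e_j-\Pi_je_j\|_2^2\le p\,\mathcal E(P_{T/2}\psi_j)\le2pb^2/T .
$$

For the second piece, let $G_j$ be the event that $S(\lambda)\setminus\{j\}$ is good. It depends only on $\lambda_{-j}$. Its complement has probability at most $2\eta$ before conditioning on $G$, and at most $4\eta$ after. On $G_j$, conditioning on $G$ does not restrict $\lambda_j$, since supersets of good sets are good. So on $G_j$, Lemma 2 applies given $\lambda_{-j}$, with $q(y-ax_j)/q(y)=\Pi_jr_{j,a}$. It yields
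$$
\big\|\mathbf 1_{G_j}\,\mathbb E[\beta_j-\gamma_j\mid\lambda_{-j},y]\big\|_2\le Ce^{-\ell/4}.
$$
Using Hölder's inequality off $G_j$, we conclude that
$$
|\mathbb E[(\beta_j-\gamma_j)e_j]|\le b\,e^{C_1A_\ell}\big\{\sqrt{2p/T}+(4\eta)^{1/4}\big\}+Cb\,e^{-\ell/4}.\tag{13}
$$
For $T\ge T_0:=e^{(2C_1+2)A_\ell}$ and $\eta\le T_0^{-2}$, the right side is at most $Cb\sqrt p\,e^{-\ell/4}$.

**Step 3: a recursion in $T$.** Put $M=C_2b\sqrt{A_\ell}$ and $J=\lceil(1+2MD)\ell\rceil$. Then $J\le C(1+C_2)A_\ell$. For $T\le2^{J+1}T_0$ and $|a|\le R$, the last term in Lemma 4 is at most
$$
Cb\exp\{C(1+C_2)A_\ell-C_2^2A_\ell/128\}.
$$
Fix $C_2$ so large that this is at most $Cbe^{-\ell}$.

Write $F_j=H_{j,T}-H_{j,\infty}$. Since $F_j(0)=0$ and $k_R(R)=0$, integration by parts gives
$$
W(T)=\sum_j\int_0^Rk_R(a)\{F_j'(a)-F_j'(-a)\}\,da .
$$
Lemma 4 compares $F_j'(a)$ with $\mathbb E[r_{j,a}e_j]$. With (11) and $k\le1$, it gives
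$$
W(T)\le\sum_j\mathbb E[\gamma_je_j]+2MD\{W(T/2)-W(T)\}+CpRbe^{-\ell}.
$$
Combining this with (12) and (13), for $T_0\le T\le2^{J+1}T_0$ we have
$$
\Psi(T)+W(T)\le2MD\{W(T/2)-W(T)\}+\rho,\qquad \rho=Cbp^{3/2}Re^{-\ell/4}.\tag{14}
$$

**Step 4: iteration.** Dropping $\Psi\ge0$ from (14) gives
$$
W(T)-\rho\le\frac{2MD}{1+2MD}\{W(T/2)-\rho\}.
$$
After $J$ doublings, $W(2^JT_0)\le\rho+pb^2ve^{-\ell}$. One more use of (14) gives
$$
\Psi(2^{J+1}T_0)\le(1+2MD)(\rho+pb^2ve^{-\ell}).
$$
The right side is at most $e^{-\ell/4}$ times a fixed polynomial in $p,b,\ell$. It is therefore at most $\varepsilon$ for $\ell=C_3L$ with $C_3$ large. For this choice, $2^{J+1}T_0$ and $T_0^2$ are at most $e^{CA}$. Monotonicity of $\Psi$ completes the proof. ∎

### A.6 Proof of Theorem 2

We work in the model conditioned on $G$, at a total cost of $2\eta$ in total variation. Assume $\delta n\le1/16$.

**A one-step bound.** Let $Z=(y_{t+1}-X\beta)/\sqrt{s_{t+1}}$, which is standard Gaussian. Put $\delta_t=\delta s_t/s_{t+1}$ and $\theta^2=\delta/s_t$. Then
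$$
y_t=y_{t+1}+\sqrt{\delta_t}\,(\xi-\theta Z),
$$
where $\xi$ is standard Gaussian and independent of $(\lambda,\beta,y_{t+1})$.

Let $\mathcal F$ be generated by $y_{t+1}$ and by a randomized function of $(\lambda,y_{t+1})$. Then $\bar Z=\mathbb E[Z\mid\mathcal F]=\sqrt{s_{t+1}}\,\mathbb E[u\mid\mathcal F]$, with $u$ taken at level $t+1$. Let $Z'$ be a conditionally independent copy of $Z$, and put $Y=(Z-\bar Z)^T(Z'-\bar Z)$.

Given $\mathcal F$, the $\chi^2$ divergence of $\xi-\theta Z$ from $\mathcal N(-\theta\bar Z,I)$ equals $\mathbb E[e^{\theta^2Y}-1-\theta^2Y\mid\mathcal F]$. Since $|Y|\le\|Z\|^2+\|Z'\|^2+2\|\bar Z\|^2$, Jensen's inequality bounds its average by
$$
8\theta^4\,\mathbb E\big[\|Z\|^4e^{4\theta^2\|Z\|^2}\big]\le C\delta^2n^2 .
$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Changing the mean of the reference Gaussian adds half the squared shift. So for any $\mathcal F$-measurable vector $\hat u$,
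$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_t\mid\mathcal F)\,\big\|\,\mathcal N(y_{t+1}-\delta\hat u,\delta_tI)\big)\le\delta\,\mathbb E\big\|\mathbb E[u\mid\mathcal F]-\hat u\big\|^2+C\delta^2n^2.\tag{15}
$$

**A reference process.** Draw $(\lambda^0,y_0)$ from the model. Successively add noise to obtain $y_{t+1}$, and draw $\lambda^{t+1}\sim P_T(\lambda^t,\cdot)$ using the data $y_{t+1}$. Both $(\lambda^t,y_{t+1})$ and $(\lambda^{t+1},y_{t+1})$ follow the model at variance $s_{t+1}$.

By reversibility, $\lambda^t$ given $(\lambda^{t+1},y_{t+1})$ has law $P_T(\lambda^{t+1},\cdot)$. By Bayes' rule, its law given $y_t$ as well is
$$
\propto\ w_t(\lambda)\,P_T(\lambda^{t+1},d\lambda).\tag{16}
$$

Call the algorithm *ideal* if step 3 samples exactly from (16). In the ideal algorithm, $y_t$ depends on the variables at higher noise levels only through $y_{t+1}$. The chain rule, applied in decreasing $t$, gives
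$$
\mathrm{KL}(\text{reference}\,\|\,\text{ideal})=I(\lambda^K;y_K)+\sum_{t<K}I(y_t;\lambda^{t+1}\mid y_{t+1}).
$$
The first term is at most $\mathbb E\|X\beta\|^2/(2s_K)\le v\|X\|_F^2/(K\delta)$. For the others, apply (15) with $\mathcal F=\sigma(\lambda^{t+1},y_{t+1})$ and $\hat u=\Pi u$. Here $\mathbb E[u\mid\mathcal F]=P_Tu$. If $T$ is given by Theorem 1 at accuracy $\varepsilon_1$, the total divergence is at most
$$
\Delta_{\rm KL}:=\frac{v\|X\|_F^2}{K\delta}+K\delta\,\varepsilon_1+CK\delta^2n^2.\tag{17}
$$

**The rejection step.** Given $(\lambda,y_{t+1})$, the increment $\Delta=y_t-y_{t+1}$ is $\mathcal N(-\delta u,\ \delta I-\delta^2\Sigma_\lambda^{-1})$. The weight $w_t(\lambda)$ is the ratio of this density to that of $\mathcal N(0,\delta I)$. Since $\Sigma_\lambda\succeq I$,
$$
|\log w_t(\lambda)|\le C\big(\delta n+\|\Delta\|\,\|u\|+\delta\|u\|^2+\|\Delta\|^2\big).
$$

Under the reference process, $\Delta\sim\mathcal N(0,\delta I)$. Also $\mathbb E\|u\|^8\le Cn^4$, whether $\lambda$ is $\lambda^t$ or a fresh proposal. In both cases a fourth moment bound gives $\mathbb P(|\log w_t|>1)\le C\delta^2n^4$.

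Let $d_t$ be the total variation distance between the actual step and (16), given $(\lambda^{t+1},y_t,y_{t+1})$. Truncating $w_t$ contributes at most the mass of $\{\log w_t>1\}$ under (16). If a proposal has $\log w_t\ge-1$ with conditional probability at least $1/2$, then all $N$ proposals fail with probability at most $\exp(-cN)$. By Markov's inequality,
$$
\mathbb E_{\rm ref}\,d_t\le C\delta^2n^4+\exp(-cN).
$$

Couple the actual and ideal algorithms step by step, stopping if the running sum of the $d_t$ exceeds $1$. Their distance is at most $2\,\mathbb E_{\rm ideal}\min(1,\sum_td_t)$. By Pinsker's inequality,
$$
d_{\rm TV}(\text{reference},\text{actual})\le3\sqrt{\Delta_{\rm KL}/2}+CK\delta^2n^4+2K\exp(-cN).
$$

**Parameters.** Take
$$
K\delta\asymp\frac{1+\|X\|_F^2}{\varepsilon^2},\qquad \delta\asymp\frac{\varepsilon^4}{n^4(1+\|X\|_F^2)},\qquad \varepsilon_1=\frac{c\,\varepsilon^2}{K\delta},\qquad N=\lceil C\log(K/\varepsilon)\rceil .
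$$
Choose the first constant large and then the second small. The last distance is then at most $\varepsilon/2$. Also $2\eta\le\varepsilon/2$.

Each of $K$, $N$ and $1/\varepsilon_1$ is at most $e^{CL}$. So Theorem 1 applies with $T\le e^{CA}$, and the expected number of updates is at most $KNT$. Finally, the distance between two joint laws with the same $y$-marginal is the average distance between their conditional laws. Adding the exact conditional draw of $\beta$ does not increase it. ∎

### A.7 Proof of Corollary 1

We have $\mathbb E\|u\|^2\le n$ and $\mathbb E(\|u\|^2-\operatorname{tr}\Sigma_\lambda^{-1})^2\le2n$. Replace the conditional expectations in (5) by averages over $J$ independent exact posterior draws. The expected absolute error is then at most $Cn/\sqrt J$. For $J=\lceil Cn^2/\varepsilon^4\rceil$, both errors are at most $\varepsilon$, except with probability $\varepsilon/2$.

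Now run Theorem 2 independently $J$ times, at accuracy $\varepsilon/(2J)$. The outputs can be coupled to exact draws, except with probability $\varepsilon/2$. The change of accuracy multiplies $L$ by at most a constant. ∎

### A.8 Proof of Corollary 2

Rescale $y$ so that $\sigma=1$. Generate a path $(y_0,\dots,y_K)$ as in step 1, with $\delta$, $K$ and $\varepsilon_1$ chosen as in Appendix A.6.

For each $\nu$ and $t$, estimate $\bar u_{\nu,t}=\mathbb E_\nu[u\mid y_t]$ from $y_t$ and fresh randomness. Theorem 2 applies, because increasing the noise preserves Condition $(B,\eta)$. Average $u$ over $J$ outputs of accuracy $\varepsilon_2$, and project onto the ball of radius $r$. Under $\nu$, the result $\hat u_{\nu,t}$ satisfies
$$
\mathbb E_\nu\|\hat u_{\nu,t}-\bar u_{\nu,t}\|^2\le C\big(n/J+n^2/r^2+r^2J\varepsilon_2\big).
$$
This is at most $\varepsilon_1$ for some $J,r,1/\varepsilon_2\le e^{CL}$. Define
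$$
q_\nu=\mathcal N(y_K;0,s_KI)\prod_{t<K}\mathcal N\big(y_t;\ y_{t+1}-\delta\hat u_{\nu,t+1},\ \delta_tI\big).
$$
Given the fresh randomness, this is a probability density on paths. Let $p_\nu$ be the true path density. Inequality (15) also holds without conditioning on $G$. With $\mathcal F=\sigma(y_{t+1})$, it gives $\mathbb E_\nu\log(p_\nu/q_\nu)\le\Delta_{\rm KL}\le\varepsilon^2/2$.

Draw $\hat\nu$ with probability proportional to its prior weight times $q_\nu$. Let $\bar p$ and $\bar q$ be the prior mixtures of the $p_\nu$ and the $q_\nu$. The posterior of $\nu$ given the path equals its posterior given $y$. Its average Kullback–Leibler divergence from the conditional law of $\hat\nu$ is
$$
\mathbb E\log\frac{p_\nu}{q_\nu}-\mathbb E\log\frac{\bar p}{\bar q}\le\frac{\varepsilon^2}2,
$$
because the subtracted term is non-negative. By Pinsker's inequality, the law of $(\hat\nu,y)$ is within $\varepsilon/2$ of that of $(\nu,y)$. Running Theorem 2 at $\hat\nu$ with accuracy $\varepsilon/2$ completes the proof. ∎

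## References

Arras, B. and Houdré, C. (2019). *On Stein's Method for Infinitely Divisible Laws with Finite First Moment*. Springer.

Averkamp, R. and Houdré, C. (2006). Stein estimation for infinitely divisible laws. *ESAIM: Probability and Statistics*, 10:269–276.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Bosch, P. and Simon, T. (2016). A proof of Bondesson's conjecture on stable densities. *Arkiv för Matematik*, 54:31–38.

Chen, X., Ge, D., Wang, Z. and Ye, Y. (2014). Complexity of unconstrained $L_2$–$L_p$ minimization. *Mathematical Programming*, 143:371–383.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. In *Proceedings of FOCS*.

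Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. X. (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. In *Proceedings of STOC*.

Krzakala, F., Mézard, M., Sausset, F., Sun, Y. and Zdeborová, L. (2012). Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices. arXiv:1206.3953.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Loría, J. and Bhadra, A. (2022). SURE-tuned Bridge regression. arXiv:2212.02709.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

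Neal, R. M. (2001). Annealed importance sampling. *Statistics and Computing*, 11:125–139.

Polson, N. G. and Scott, J. G. (2012). Local shrinkage rules, Lévy processes and regularized regression. *Journal of the Royal Statistical Society B*, 74:287–311.

Polson, N. G., Scott, J. G. and Windle, J. (2014). The Bayesian bridge. *Journal of the Royal Statistical Society B*, 76:713–733.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021). Maximum likelihood training of score-based diffusion models. In *Advances in Neural Information Processing Systems*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

West, M. (1987). On scale mixtures of normal distributions. *Biometrika*, 74:646–648.
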